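# LINEAR REGULARITY OF CLARKE REGULAR SUBSMOOTH SETS: A REDUCED CHIP TEST IN SEPARABLE SPACES AND A TOPOLOGICAL TEST IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many closed sets that are subsmooth at a common point and Clarke regular at the nearby common points. In Asplund spaces, Zheng and Ng characterized their local linear regularity by a uniform property (G) together with the strong CHIP at every nearby point of the intersection. We show that, given the first condition, the second can be reduced. In a separable Asplund space it is necessary and sufficient that, locally, the points where the linearized cone is a subspace be dense in the intersection and the strong CHIP hold on an $F_\sigma$-set containing them. With the tangential CHIP, the Asplund assumption is not needed. If the linearized cones have bounded finite dimension, the CHIP can be replaced altogether by a topological condition at these points. No tangent or normal cone of the intersection then enters the criterion or the exact formula for the modulus.

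**Key words.** linear regularity, subsmoothness, strong CHIP, property (G), cohomology with compact supports

**AMS subject classifications.** 90C31, 49J52, 49J53, 55N05

## 1. Introduction

Error estimates for feasibility problems, and linear rates for the projection methods that solve them, commonly rest on linear regularity. Let $A_1,\dots,A_n$ be closed subsets of a real Banach space $X$ and let $a\in A:=\bigcap_{i=1}^nA_i$. The collection is *locally linearly regular* (or subtransversal) at $a$ if, for some $\tau>0$,

$$d(x,A)\le\tau\sum_{i=1}^n d(x,A_i)\quad\text{for all $x$ near $a$.}\tag{1.1}$$

The infimum of these $\tau$ is the *modulus* $\eta$, with $\inf\emptyset=+\infty$.

For $u\in A$, the Clarke tangent and normal cones define the *linearized cone* $L(u):=\bigcap_iT_c(A_i,u)$ and the cone $K(u):=\sum_iN_c(A_i,u)$. Let

$$g(u):=\inf\Big\{\tau>0:\ K(u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N_c(A_i,u)\cap B_{X^*}\big)\Big\},\qquad \gamma:=\lim_{\delta\to0^+}\ \sup_{u\in A\cap B(a,\delta)}g(u).$$

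Thus $g(u)$ is the best constant in Jameson's property (G) [7]. Write $T$ for the contingent cone and $\hat N$ for the Fréchet normal cone. The conical hull intersection property (*CHIP*) holds at $u$ if $L(u)\subset T(A,u)$, and the *strong CHIP* holds at $u$ if $\hat N(A,u)\subset K(u)$.

For convex sets, linear regularity amounts to the strong CHIP plus a uniform property (G); see [3, 4, 14]. Zheng and Ng [18, Theorem 4.3 and Corollary 4.1] carried this over to nonconvex sets satisfying the following hypothesis.

**(H)** Each $A_i$ is subsmooth at $a$, and $N_c(A_i,u)=\hat N(A_i,u)$ for all $u\in A$ near $a$.

They proved that, if $X$ is an Asplund space, the following are equivalent:

(C1) The collection is locally linearly regular at $a$.

(C2) $\gamma<+\infty$ and the strong CHIP holds at every point of $A$ near $a$.

In that case their formula for the modulus reads $\eta=\gamma$. Later work treats multifunctions [19], infinite collections [16, 20] and convex-composite sets [17]. There are also criteria of another type, which use normals at points outside $A$ [8]. As far as we know, the characterizations for subsmooth sets that are based on cones at points of $A$ all retain the strong CHIP, or a variant of it, at every boundary point of $A$ near $a$.

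The two halves of (C2) differ in nature. The number $\gamma$ is computed from the cones of the individual sets. The strong CHIP involves the normal cone of the intersection, which is often the object one hopes to calculate by means of linear regularity. This paper reduces the second half, keeping hypothesis (H). Put

$$\Lambda:=\{u\in A:\ L(u)\text{ is a linear subspace}\}.$$

For smooth inequalities with linearly independent active gradients, $\Lambda$ is the interior of $A$ and contains no face, edge or corner point. We prove that (C1) holds if and only if $\gamma<+\infty$, $\Lambda$ is dense in $A$ near $a$, and the following test is passed near $a$.

- If $X$ is separable: the CHIP holds on some $F_\sigma$-set containing $\Lambda$ (Theorem 4.2).
- If the cones $L(u)$ have bounded finite dimension, for instance if $\dim X<\infty$: the CHIP holds on $\Lambda$ (Theorem 4.3).
- Alternatively, under the same dimension assumption: for each $u\in\Lambda$, all small open neighborhoods of $u$ in $A$ have nonzero compactly supported cohomology in degree $\dim L(u)$ (Theorem 4.3).

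In an Asplund space the strong CHIP may be used in the first two tests. The third test uses only the topology of $A$ and the dimensions of the linearized cones.

The subspace part of $K(u)$ already plays a special role in the constraint qualification of Andreani, Haeser, Schuverdt and Silva [1]. Lytchak [9, Proposition 1.4] showed that a connected set of positive reach is a topological manifold exactly when all its tangent cones are subspaces; see also [10]. There the regularity of the set is assumed. Here it has to be proved, since a pair with $\gamma<+\infty$ can intersect in an arbitrary closed subset of a hyperplane of $\mathbb R^d$. Our tools include an ordering argument of the kind used by Brézis and Browder [5] for flow invariance, and Michael's theorem on paraconvex sets [11].

Section 2 recalls the basic notions and puts the arguments of [18] in the form we need. Section 3 proves a propagation theorem for the CHIP and a theorem on the local topology of $A$. Section 4 contains the main results and examples concerning their hypotheses.

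## 2. Linearization of a collection of subsmooth sets

We write $B(x,r)$ for open balls, $B_{X^*}$ for the closed dual unit ball and $C^\circ$ for the negative polar of a cone $C$. If $C\subset X$ is a closed convex cone, then

$$d(h,C)=\max\{\langle x^*,h\rangle:\ x^*\in C^\circ\cap B_{X^*}\}.\tag{2.1}$$

Let $S\subset X$ be closed and $u\in S$. The cone $T(S,u)$ consists of all $h$ with $\liminf_{t\to0^+}d(u+th,S)/t=0$. The cone $\hat N(S,u)$ consists of all $x^*$ with $\langle x^*,y-u\rangle\le o(\|y-u\|)$ as $y\to u$ in $S$. By [12, Corollary 1.96],

$$\langle x^*,h\rangle\le\liminf_{t\to0^+}\frac{d(u+th,S)}{t}\qquad\forall x^*\in\hat N(S,u)\cap B_{X^*},\ h\in X.\tag{2.2}$$

The Clarke derivative $d_S^\circ(u;h)$ of $d(\cdot,S)$ is upper semicontinuous in $u$ and 1-Lipschitz in $h$. Its zero set in $h$ is $T_c(S,u)$, and $N_c(S,u)=T_c(S,u)^\circ$ [6]. If $X$ is Asplund, then $N_c(S,u)$ is the weak\* closed convex hull of the weak\* limits of sequences $x_j^*\in\hat N(S,u_j)$ with $u_j\to u$ in $S$ [13].

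Subsmoothness was introduced in [2]. We use the equivalent form given in [18, Proposition 2.1]: $S$ is subsmooth at $a\in S$ if for each $\varepsilon>0$ there is $r>0$ such that

$$\langle x^*,x-u\rangle\le d(x,S)+\varepsilon\|x-u\|\tag{2.3}$$

for all $x\in B(a,r)$, $u\in S\cap B(a,r)$ and $x^*\in N_c(S,u)\cap B_{X^*}$.

**From now on (H) is assumed.** All points of $A$ under consideration lie in an open neighborhood of $a$ on which the equalities in (H) hold. At such points $K(u)\subset\hat N(A,u)$. Define the sublinear functions

$$p_u(h):=\sum_{i=1}^nd(h,T_c(A_i,u)),\qquad q_u(h):=d(h,L(u)).$$

By (2.1), $p_u$ is the support function of the weak\* compact convex set $C(u):=\sum_i(N_c(A_i,u)\cap B_{X^*})$.

**LEMMA 2.1.** (i) *One has $p_u(h)=\sum_id_{A_i}^\circ(u;h)$. In particular, $p_u(h)$ is upper semicontinuous in $u\in A$.*

(ii) *If $g(u)<\tau<+\infty$, then $K(u)=L(u)^\circ$ and $q_u\le\tau p_u$, and the CHIP at $u$ implies the strong CHIP at $u$.*

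*Proof.* By (H), (2.1) and (2.2), $d(h,T_c(A_i,u))\le d^\circ_{A_i}(u;h)$. The reverse inequality holds because $d^\circ_{A_i}(u;\cdot)$ is 1-Lipschitz and vanishes on $T_c(A_i,u)$. This gives (i).

In (ii), the set $K(u)\cap B_{X^*}=(\tau C(u))\cap B_{X^*}$ is weak\* compact. By the Krein–Šmulian theorem $K(u)$ is weak\* closed, so it equals $L(u)^\circ$ by the bipolar theorem. Now (2.1) gives $q_u\le\tau p_u$. The last assertion follows from $\hat N(A,u)\subset T(A,u)^\circ$. ∎

**PROPOSITION 2.1.** *If the inequality in (1.1) holds for all $x$ near a point $u\in A$, then $g(u)\le\tau$, and both the CHIP and the strong CHIP hold at $u$.*

*Proof.* By Lemma 2.1(i), $\limsup_{t\to0^+}d(u+th,A)/t\le\tau p_u(h)$ for all $h$. This gives the CHIP. By (2.2) and separation, it also gives $\hat N(A,u)\cap B_{X^*}\subset\tau C(u)$. Hence the strong CHIP holds, and $g(u)\le\tau$ because $K(u)\subset\hat N(A,u)$. ∎

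Suppose that $\gamma<\tau<+\infty$ and $0<\varepsilon\le1/20$. Apply Lemma 2.1(ii), and (2.3) with $\varepsilon/(n\tau)$ in place of $\varepsilon$. For all small $\delta>0$ we find that $g<\tau$ on $O:=A\cap B(a,\delta)$ and

$$q_u(x-u)\le\tau\sum_{i=1}^nd(x,A_i)+\varepsilon\|x-u\|\qquad\forall u\in O,\ x\in B(a,\delta).\tag{2.4}$$

We call such a set $O$ *$(\tau,\varepsilon)$-admissible*. It has two further properties:

$$q_u(y-u)\le\varepsilon\|y-u\|\qquad\forall u,y\in O,\tag{2.5}$$

$$u\mapsto q_u(h)\ \text{ is upper semicontinuous on $O$ for each $h\in X$.}\tag{2.6}$$

The first is a case of (2.4). For the second, let $z\in O$ and $v\in L(z)$. Then $q_u(h)\le\|h-v\|+\tau p_u(v)$, and $p_u(v)\to0$ as $u\to z$ by Lemma 2.1(i). Taking the infimum over $v$ gives $\limsup_{u\to z}q_u(h)\le q_z(h)$.

We measure the failure of the CHIP by

$$c(u):=\sup_{h\in L(u),\ \|h\|\le1}\ \liminf_{t\to0^+}\frac{d(u+th,A)}{t}.$$

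The CHIP holds at $u$ exactly when $c(u)=0$.

**PROPOSITION 2.2.** *Let $W$ be an open subset of a $(\tau,\varepsilon)$-admissible set $O$.*

(i) *If $c\le\theta$ on $W$, where $0\le\theta\le1/2$, then the collection is locally linearly regular at each point of $W$, with modulus at most $\tau\big(\frac{1-\theta}{1+\theta}-\varepsilon\big)^{-1}$. Consequently the CHIP holds on $W$.*

(ii) *If $X$ is Asplund and the strong CHIP holds on $W$, then the CHIP holds on $W$.*

*Proof.* (i) Take $\lambda>0$ so small that $\mu:=\lambda+(1+\lambda)\theta$ satisfies $\frac{1-\mu}{1+\mu}>\varepsilon$. Let $z\in W$ and $x\in X$. Ekeland's principle yields $u\in A$ with $\|x-u\|\le\|x-z\|$ that minimizes $\varphi(y):=\|x-y\|+\lambda\|y-u\|$ over $A$. If $x$ is near enough to $z$, then $u\in W$ and $x\in B(a,\delta)$.

The function $\varphi$ is convex and $(1+\lambda)$-Lipschitz. So, for $h\in L(u)$ and $0<t\le1$,

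$$\varphi(u+h)-\varphi(u)\ge\frac{\varphi(u+th)-\varphi(u)}{t}\ge-(1+\lambda)\frac{d(u+th,A)}{t}.$$

With $w:=x-u$, this gives $\|w\|\le\|w-h\|+\mu\|h\|\le(1+\mu)\|w-h\|+\mu\|w\|$. Hence $q_u(w)\ge\frac{1-\mu}{1+\mu}\|w\|$. By (2.4),

$$\Big(\frac{1-\mu}{1+\mu}-\varepsilon\Big)d(x,A)\le\tau\sum_{i=1}^nd(x,A_i).$$

Letting $\lambda\to0^+$ gives the bound on the modulus. The CHIP follows from Proposition 2.1.

(ii) Let $u\in W$ and $h\in L(u)$. Suppose that $u_j\to u$ in $W$ and that $x_j^*\in\hat N(A,u_j)$ converges weak\* to $x^*$. The sequence is bounded and $x_j^*\in L(u_j)^\circ$, so $\langle x_j^*,h\rangle\le\|x_j^*\|q_{u_j}(h)\to0$ by (2.6). Thus $\langle x^*,h\rangle\le0$. By the representation of $N_c$ recalled above, the same inequality holds for all $x^*\in N_c(A,u)$. Hence $h\in T_c(A,u)\subset T(A,u)$. ∎

## 3. Propagation of the CHIP and local topology of the intersection

Throughout this section $\gamma<+\infty$ and $O$ is a $(\tau,\varepsilon)$-admissible set. Every relatively closed subset of $O$ is a Baire space.

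The first lemma restricts the directions in which one can arrive at a point while staying in $A$.

**LEMMA 3.1.** *Let $u\in O$, $v\in X$ and $\rho>0$. If there are $u_j\in A$ and positive numbers $t_j\to0$ with $\|u-u_j-t_jv\|\le\rho t_j$, then $q_u(-v)\le\rho$.*

*Proof.* Let $x^*\in L(u)^\circ\cap B_{X^*}$. By Lemma 2.1(ii), $x^*\in K(u)\subset\hat N(A,u)$. The vectors $(u_j-u)/t_j$ lie within $\rho$ of $-v$, so they are bounded. Therefore

$$\langle x^*,-v\rangle\le\rho+\limsup_j\langle x^*,(u_j-u)/t_j\rangle\le\rho.$$

Now use (2.1). ∎

The next lemma produces tangent vectors at a point where the CHIP is not assumed. We start at a nearby point of $\Lambda$ and move inside $A$ in approximately the direction $v$. Lemma 3.1 keeps this motion away from the set where the CHIP is unknown.

**LEMMA 3.2.** *Suppose that $\Lambda$ is dense in $O$, that $F$ is closed in $O$, and that the CHIP holds on $O\setminus F$. Let $z\in O$ and $v\in L(z)$. If there is $\kappa>0$ such that $q_u(-v)\ge\kappa$ for all $u\in F$ near $z$, then $v\in T(A,z)$.*

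*Proof.* Fix $\rho\in(0,\kappa)$. By (2.6) there is $r>0$ such that $\Omega:=\{u\in A:\|u-z\|\le r\}\subset O$ and

$$q_u(v)<\rho\ \text{ on }\Omega,\qquad q_u(-v)\ge\kappa\ \text{ on }\Omega\cap F.$$

Since $q_u$ is even for $u\in\Lambda$, the set $\Lambda\cap\Omega$ misses $F$. Take $u_0\in\Lambda\cap B(z,r/2)$ and $s>0$ with $s(\|v\|+\rho)<r/2$. Define a partial order on $\mathbb R\times X$ by

$$(t,u)\preceq(t',u')\iff\|u'-u-(t'-t)v\|\le\rho(t'-t).$$

Let $\Gamma$ be the set of all $(t,u)\in[0,s]\times(A\setminus F)$ with $(0,u_0)\preceq(t,u)$. It contains $(0,u_0)$, and $u\in\Omega$ whenever $(t,u)\in\Gamma$.

Consider a nonempty chain in $\Gamma$ with no greatest element. It has a cofinal sequence $(t_j,u_j)_{j\ge1}$ with $t_j$ strictly increasing to some $\bar t\le s$. The sequence $(u_j)$ is Cauchy, and its limit $\bar u\in\Omega$ satisfies $(t_j,u_j)\preceq(\bar t,\bar u)$ for all $j$. Lemma 3.1, applied with the numbers $\bar t-t_j$, gives $q_{\bar u}(-v)\le\rho<\kappa$. So $\bar u\notin F$, and $(\bar t,\bar u)$ is an upper bound of the chain in $\Gamma$. By Zorn's lemma, $\Gamma$ has a maximal element $(t,u)$.

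Suppose that $t<s$. Since $q_u(v)<\rho$ and the CHIP holds at $u$, there are arbitrarily small $\sigma>0$ and vectors $h$ with $\|h-v\|<\rho$ and $u+\sigma h\in A$. For small $\sigma$ this point is outside $F$. Then $(t+\sigma,u+\sigma h)\in\Gamma$ contradicts maximality.

Hence $t=s$ and $d(u_0+sv,A)\le\rho s$. Letting $u_0\to z$ in $\Lambda$, we obtain $d(z+sv,A)\le\rho s$ for all small $s>0$. Since $\rho$ can be arbitrarily small, $v\in T(A,z)$. ∎

**LEMMA 3.3.** *Suppose that the cones $L(u)$, $u\in O$, lie in one separable subspace $X_0$. Let $F$ be closed in $O$, with $F\setminus\Lambda$ of second category in $F$. Then there are $\kappa>0$ and a nonempty relatively open set $G\subset F$ with the following property: for every $z\in G$ there is $v\in L(z)$ such that $q_u(-v)\ge\kappa$ for all $u\in G$.*

*Proof.* For $w$ in a countable dense subset of $X_0$ and rationals $0<s<t$, put

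$$F_{w,s,t}:=\{u\in F:\ q_u(w)<s,\ q_u(-w)\ge t\}.$$

If $u\in F\setminus\Lambda$, some $v\in L(u)$ has $q_u(-v)>0$, and then $q_u(w)<q_u(-w)$ for all $w$ near $v$. So these countably many sets cover $F\setminus\Lambda$, and one of them is somewhere dense in $F$. By (2.6) it is the intersection of an open and a closed subset of $F$. Hence it contains a nonempty open subset $G$ of $F$.

Given $z\in G$, choose $v\in L(z)$ with $\|v-w\|<s$. Then $q_u(-v)\ge t-s=:\kappa$ for all $u\in G$. ∎

**THEOREM 3.1.** *Suppose that the cones $L(u)$, $u\in O$, lie in one separable subspace.*

(i) *If the CHIP holds on $O$, then $\Lambda$ is dense in $O$.*

(ii) *Let $\Lambda$ be dense in $O$ and let $F$ be closed in $O$. If the CHIP holds on $O\setminus F$ and fails on a dense subset of $F$, then $F\setminus\Lambda$ is of first category in $F$.*

*Proof.* (i) Suppose not. Then Lemma 3.3 applies with $F=O$. Fix $z\in G$ and the corresponding $v$. By (2.6) there is $r>0$ such that every $u\in A$ with $\|u-z\|\le r$ lies in $G$ and satisfies $q_u(v)<\kappa/2$. Starting from $u_0=z$, the CHIP lets us choose points $u_{j+1}=u_j+\sigma_jh_j\in A$ with

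$$\|h_j-v\|<\kappa/2,\qquad 0<\sigma_j(\|v\|+\kappa)\le2^{-j-1}r.$$

They stay within $r$ of $z$ and converge to some $u\in G$. With $t_j:=\sum_{i\ge j}\sigma_i$ we have $\|u-u_j-t_jv\|\le\kappa t_j/2$. Lemma 3.1 gives $q_u(-v)\le\kappa/2$, a contradiction.

(ii) Suppose not, and take $G$ and $\kappa$ from Lemma 3.3. Choose $z\in G$ at which the CHIP fails, and the corresponding $v\in L(z)$. Let $h\in L(z)$ and $\lambda>0$. By sublinearity and (2.6),

$$q_u(-h-\lambda v)\ge\lambda q_u(-v)-q_u(h)\ge\lambda\kappa/2\qquad\text{for all $u\in F$ near $z$.}$$

Lemma 3.2 gives $h+\lambda v\in T(A,z)$. As $T(A,z)$ is closed, $h\in T(A,z)$. So the CHIP holds at $z$, a contradiction. ∎

We turn to the topology of $A$. For a locally compact metric space $W$, let $H_c^m(W)$ be its integral Čech cohomology with compact supports, that is, the reduced Čech cohomology of its one-point compactification.

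**DEFINITION 3.1.** The set $A$ is *$m$-essential* at $u\in A$ if $u$ has a compact neighborhood in $A$ and $H_c^m(W)\ne0$ for every sufficiently small open neighborhood $W$ of $u$ in $A$.

This property is invariant under local homeomorphisms. We use three known facts.

(T1) $H_c^k$ is covariant for inclusions of open sets. The group $H_c^k(\mathbb R^m)$ is $\mathbb Z$ for $k=m$ and $0$ otherwise, and an inclusion of open balls in $\mathbb R^m$ induces an isomorphism. One has $H_c^m(S)=0$ for every closed $S\subsetneq\mathbb R^m$, and all the groups $H_c^k$ of a closed half-space vanish. See [15, Chapter 6].

(T2) A proper continuous surjection between locally compact metric spaces with contractible fibers induces isomorphisms of all the groups $H_c^k$. These commute with the maps induced by the inclusions of an open set and of its preimage. This is the Vietoris–Begle theorem [15, Theorem 6.9.15] applied to one-point compactifications.

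(T3) (Michael [11].) Let $Q$ be a nonempty closed subset of a Banach space and let $\alpha<1$. Suppose that $d(x,Q)\le\alpha s$ whenever $x$ is a convex combination of points of $Q$ lying in a ball of radius $s$. Then $Q$ is a retract of the space, and hence contractible.

The dimension of a cone means the dimension of its span. **For the rest of this section assume that $\dim L(u)\le M$ on $O$ for an integer $M\ge1$, and that $\varepsilon=1/(20M)$.** Distances to the cones $L(u)$ are then attained.

**LEMMA 3.4.** *The set $O$ is totally bounded, the cones $L(u)$, $u\in O$, lie in one separable subspace, and $\dim L(\cdot)$ is lower semicontinuous on $O$.*

*Proof.* Let $S\subset O$ have diameter at most $s>0$, and let $u\in S$. By (2.5), $S-u$ lies within $\varepsilon s$ of a bounded subset of the finite-dimensional cone $L(u)$. So $S$ is a finite union of sets of diameter at most $3\varepsilon s\le s/2$. Iterating, we see that $O$ is totally bounded.

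Let $\{u_j\}$ be a countable dense subset of $O$. By (2.6), each $L(u)$ lies in the closure of $\bigcup_jL(u_j)$. The last assertion also follows from (2.6), since linear independence survives small perturbations. ∎

**LEMMA 3.5.** *Let $z\in\Lambda\cap O$, $V:=L(z)$ and $m:=\dim V$. Let $P$ be a linear projection of $X$ onto $V$ with $\|P\|\le M$, which exists by Auerbach's lemma. For all small $r>0$, the set $\Omega:=\{y\in A:\|y-z\|\le r\}$ is a compact subset of $O$, and every $u\in\Omega$ has the following properties.*

(i) *For each $v\in V$ there is $h\in L(u)$ with $Ph=v$ and $\|h\|\le2\|v\|$.*

(ii) *If $\dim L(u)\le m$, then $L(u)$ is an $m$-dimensional subspace and*

$$\|y-u\|\le3\|P(y-u)\|\qquad\forall y\in\Omega.\tag{3.1}$$

*Proof.* Compactness follows from Lemma 3.4. The functions $q_u$ are 1-Lipschitz and the unit ball of $V$ is compact. So, by (2.6), for small $r$ we have $q_u(v)\le\varepsilon\|v\|$ for all $u\in\Omega$ and $v\in V$.

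(i) Put $v_0=v$. Given $v_j\in V$, choose $h_j\in L(u)$ with $\|v_j-h_j\|\le\varepsilon\|v_j\|$ and put $v_{j+1}:=v_j-Ph_j=P(v_j-h_j)$. Then $\|v_{j+1}\|\le\|v_j\|/20$. The vector $h:=\sum_jh_j\in L(u)$ satisfies $Ph=v$ and $\|h\|\le\frac{21}{19}\|v\|$.

(ii) By (i), $P$ maps $L(u)$ onto $V$. By the dimension bound, $P$ is then a bijection of $\operatorname{span}L(u)$ onto $V$. Hence $L(u)=\operatorname{span}L(u)$, and $\|h\|\le2\|Ph\|$ for all $h\in L(u)$. Given $y\in\Omega$, (2.5) provides $h\in L(u)$ with $\|y-u-h\|\le\varepsilon\|y-u\|$. Therefore

$$\|y-u\|\le2\|P(y-u)\|+(2M+1)\varepsilon\|y-u\|.$$

Since $(2M+1)\varepsilon\le3/20$, (3.1) follows. ∎

**THEOREM 3.2.** *Let $F$ be a possibly empty closed subset of $O$ such that the CHIP holds on $O\setminus F$. Let $z\in\Lambda\cap O$ and $m:=\dim L(z)$, and suppose that $\dim L(u)\le m$ for all $u\in F$.*

(i) *If $z\notin F$, then $A$ is $m$-essential at $z$.*

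(ii) *If $A$ is $m$-essential at $z$, then $c(z)\le1/2$.*

*Proof.* Take $V$, $P$, $r$ and $\Omega$ from Lemma 3.5.

*Step 1. Let $u\in(A\cap B(z,r))\setminus F$. If $y\in A$ is near $u$ and $p\in V$ is near $Pu$, then there is $y'\in\Omega$ with $Py'=p$ and $\|y'-y\|\le3\|Py-p\|$.*

Choose $\sigma>0$ with $\Omega':=\{w\in A:\|w-u\|\le\sigma\}\subset\Omega\setminus F$, and assume that $\|y-u\|+3\|Py-p\|<\sigma$. Let $y'$ minimize

$$\psi(w):=\|w-y\|+3\|Pw-p\|$$

over the compact set $\Omega'$. Then $\|y'-y\|\le\psi(y)=3\|Py-p\|$, so $\|y'-u\|<\sigma$.

Suppose that $v:=p-Py'\ne0$. By Lemma 3.5(i) and the CHIP at $y'$, there is $h\in T(A,y')$ with $Ph=v$ and $\|h\|\le2\|v\|$. Then $\psi(y'+th)\le\psi(y')-t\|v\|$ for $0<t\le1$. As $\psi$ is Lipschitz and $h$ is tangent, this contradicts minimality. So $Py'=p$.

*Step 2. If $p\in P(\Omega)$ and $\|p-Pz\|<r/3$, then $Q:=\Omega\cap P^{-1}(p)$ is contractible.*

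By (3.1) with $u=z$, the compact set $Q$ lies in $B(z,r)$. If $Q$ contains a point of $F$, then (3.1) at that point shows that $Q$ is a singleton. So assume that $Q\cap F=\emptyset$.

Let $x$ be a convex combination of points $y_j\in Q$ lying in a ball of radius $s$, and let $u$ be a nearest point to $x$ in $Q$. Then $\|x-u\|\le\|x-y_j\|\le2s$, so $\|y_j-u\|\le4s$. By (2.5) and the convexity of $q_u$, there is $h_1\in L(u)$ with $\|x-u-h_1\|\le4\varepsilon s$. Since $P(x-u)=0$, we have $\|Ph_1\|\le4M\varepsilon s$. Lemma 3.5(i) gives $h_2\in L(u)$ with $Ph_2=-Ph_1$ and $\|h_2\|\le8M\varepsilon s$. Thus $h:=h_1+h_2\in L(u)$ satisfies

$$Ph=0,\qquad\|x-u-h\|\le12M\varepsilon s=\tfrac35s.$$

By the CHIP at $u$, there are $t_k\to0^+$ and points of $A$ of the form $u+t_kh+o(t_k)$. Their images under $P$ are $p+o(t_k)$. By Step 1, $d(u+t_kh,Q)=o(t_k)$. Consequently

$$\|x-u\|\le\|x-u-t_kh\|+o(t_k)\le(1-t_k)\|x-u\|+t_k\|x-u-h\|+o(t_k).$$

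Hence $d(x,Q)=\|x-u\|\le\frac35s$, and (T3) applies.

*Step 3. The set $A$ is $m$-essential at $z$ if and only if $Pz$ is an interior point of $P(\Omega)$ in $V$.*

For $0<s<r/3$ put

$$D_s:=V\cap B(Pz,s),\qquad S_s:=P(\Omega)\cap D_s,\qquad W_s:=\Omega\cap P^{-1}(D_s).$$

By (3.1), $W_s\subset B(z,3s)$. So the sets $W_s$ are open in $A$ and form a neighborhood base at $z$. The map $P:W_s\to S_s$ is a proper surjection. By Step 2 and (T2), $H_c^m(W_s)\cong H_c^m(S_s)$.

If $Pz$ is not interior, then each $S_s$ is a proper closed subset of $D_s\cong\mathbb R^m$. By (T1), $H_c^m(W_s)=0$ for all $s$, so $A$ is not $m$-essential at $z$.

If $Pz$ is interior, choose $s_0$ with $S_{s_0}=D_{s_0}$. Every open neighborhood $W\subset W_{s_0}$ of $z$ contains some $W_s$ with $s\le s_0$. By (T1) and (T2), the composition

$$H_c^m(W_s)\to H_c^m(W)\to H_c^m(W_{s_0})$$

is an isomorphism between copies of $\mathbb Z$. Hence $H_c^m(W)\ne0$.

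*Step 4. Conclusion.* If $z\notin F$, then Step 1 with $u=y=z$ shows that $Pz$ is interior. Step 3 then gives (i).

For (ii), let $v\in V$ with $\|v\|\le1$. By Step 3, for each small $t>0$ there is $y\in\Omega$ with $P(y-z)=tv$. By (3.1), $\|y-z\|\le3t$. By (2.5), there is $h\in V$ with $\|y-z-h\|\le3\varepsilon t$. Since $y-z-tv=(I-P)(y-z-h)$,

$$d(z+tv,A)\le3(1+M)\varepsilon t\le\tfrac{3}{10}t.$$

Thus $c(z)\le1/2$. ∎

## 4. Main results

We first record what Section 2 gives. For Asplund spaces this is essentially the theorem of Zheng and Ng. The tangential version for general Banach spaces is a routine variant, for which we claim no novelty.

**THEOREM 4.1.** *Let $X$ be a Banach space and assume (H). The collection is locally linearly regular at $a$ if and only if $\gamma<+\infty$ and the CHIP holds at all points of $A$ near $a$. In that case $\eta=\gamma$. If $X$ is Asplund, the CHIP may be replaced by the strong CHIP.*

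*Proof.* Proposition 2.1 gives the necessity and the inequality $\gamma\le\eta$. Conversely, Proposition 2.2 with $\theta=0$ gives $\eta\le\tau/(1-\varepsilon)$ for all $\tau>\gamma$ and $\varepsilon\in(0,1/20]$. Hence $\eta\le\gamma$. ∎

Our first main result shrinks the set on which the CHIP has to be tested.

**THEOREM 4.2.** *Let $X$ be a Banach space and assume (H). Suppose that $X$ is separable or, more generally, that the cones $L(u)$ for $u\in A$ near $a$ lie in one separable subspace. Then the following are equivalent.*

(i) *The collection is locally linearly regular at $a$.*

(ii) *$\gamma<+\infty$, and there is $\delta>0$ such that $\Lambda$ is dense in $A\cap B(a,\delta)$ and the CHIP holds on some $F_\sigma$-subset of $A$ containing $\Lambda\cap B(a,\delta)$.*

*In that case $\eta=\gamma$. If $X$ is Asplund, the CHIP in* (ii) *may be replaced by the strong CHIP.*

*Proof.* If (i) holds, then (ii) follows from Theorems 4.1 and 3.1(i), with $A\cap B(a,\delta)$ as the $F_\sigma$-set.

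Assume (ii), in either version, and call the $F_\sigma$-set $E$. Take an admissible set $O\subset B(a,\delta)$. Let $D$ be the set of points of $O$ at which the tested property (the CHIP or the strong CHIP) fails, and let $F$ be the closure of $D$ in $O$. The CHIP holds on $O\setminus F$ and fails on $D$. In the strong CHIP version these two facts come from Proposition 2.2(ii) and Lemma 2.1(ii).

By Theorem 3.1(ii), $F\setminus\Lambda$ is of first category in $F$. But $D\subset F\setminus E\subset F\setminus\Lambda$, so $F\setminus\Lambda$ contains a dense $G_\delta$-subset of $F$. Since $F$ is a Baire space, $F=\emptyset$. Theorem 4.1 gives (i) and $\eta=\gamma$. ∎

In particular, under the other conditions of the theorem, it suffices that the CHIP hold in some neighborhood of each point of $\Lambda$ near $a$, however small. For smooth inequalities the neighborhoods are not needed.

**COROLLARY 4.1.** *Let $X$ be a separable Banach space and $A_i=\{x:f_i(x)\le0\}$, where $f_i:X\to\mathbb R$ is continuously differentiable and $f_i'(a)\ne0$. Then the collection is locally linearly regular at $a$ if and only if $\gamma<+\infty$ and, near $a$, the set $\Lambda$ is dense in $A$ and the CHIP holds on $\Lambda$. If $X$ is also Asplund, the strong CHIP may be used instead.*

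*Proof.* Let $I(u):=\{i:f_i(u)=0\}$. By [18, Proposition 2.2], (H) holds, and near $a$ the cone $K(u)$ is generated by the $f_i'(u)$, $i\in I(u)$. So $u\in\Lambda$ exactly when $\sum_{i\in I(u)}\lambda_if_i'(u)=0$ for some numbers $\lambda_i\ge1$. For a fixed index set $I$ and integer $N$, the points with $I(u)=I$ that admit such $\lambda_i\in[1,N]$ form a locally closed set. Hence $\Lambda$ is an $F_\sigma$-set near $a$, and Theorem 4.2 applies. ∎

Our second main result gives, in (iii), a criterion with no CHIP at all.

**THEOREM 4.3.** *Let $X$ be a Banach space and assume (H). Suppose that $X$ is finite-dimensional or, more generally, that $\dim L(u)$ is bounded for $u\in A$ near $a$. Then the following are equivalent.*

(i) *The collection is locally linearly regular at $a$.*

(ii) *$\gamma<+\infty$, and there is $\delta>0$ such that $\Lambda$ is dense in $A\cap B(a,\delta)$ and the CHIP holds at each $u\in\Lambda\cap B(a,\delta)$.*

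(iii) *$\gamma<+\infty$, and there is $\delta>0$ such that $\Lambda$ is dense in $A\cap B(a,\delta)$ and $A$ is $(\dim L(u))$-essential at each $u\in\Lambda\cap B(a,\delta)$.*

*In that case $\eta=\gamma$. If $X$ is Asplund, the CHIP in* (ii) *may be replaced by the strong CHIP.*

*Proof.* Each statement implies $\gamma<+\infty$. Let $M\ge1$ bound the dimensions, put $\varepsilon=1/(20M)$, and take a sufficiently small $(\tau,\varepsilon)$-admissible set $O$. By Lemma 3.4, the separability assumption of Theorems 3.1 and 4.2 holds. Put

$$Z_m:=\{u\in O:\dim L(u)\le m\},\qquad\Lambda_m:=\{u\in\Lambda\cap O:\dim L(u)=m\}.$$

The set $Z_m$ is closed in $O$ by Lemma 3.4, and $\Lambda_m$ is open in $Z_m$ by Lemma 3.5(ii). So $\Lambda\cap O=\bigcup_m\Lambda_m$ is an $F_\sigma$-set. Theorem 4.2 now gives (i)⇔(ii), in both versions, and the formula for $\eta$.

(i)⇒(iii). The CHIP holds on $O$ by Theorem 4.1. Apply Theorem 3.1(i), and Theorem 3.2(i) with $F=\emptyset$.

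(iii)⇒(i). Let $D:=\{u\in O:c(u)>1/2\}$ and let $F$ be its closure in $O$. By Proposition 2.2(i), the CHIP holds on $O\setminus F$. Suppose that $F\ne\emptyset$, and let $m$ be the largest value of $\dim L(\cdot)$ on $F$. The points of $F$ at which this value is attained form a nonempty open subset of $F$. By Theorem 3.1(ii), $\Lambda\cap F$ is dense in $F$, so $\Lambda_m\cap F\ne\emptyset$.

Since $F\subset Z_m$, the set $\Lambda_m\cap F$ is open in $F$. It therefore contains a point $z\in D$. By (iii), $A$ is $m$-essential at $z$. Theorem 3.2(ii) gives $c(z)\le1/2$, a contradiction. Thus $F=\emptyset$, and Theorem 4.1 gives (i). ∎

When $A$ is a topological manifold, the test becomes a dimension count.

**COROLLARY 4.2.** *Under the assumptions of Theorem 4.3, suppose that near $a$ the set $A$ is a topological $m$-manifold, possibly with boundary. Then the collection is locally linearly regular at $a$ if and only if $\gamma<+\infty$ and, near $a$, the set $\Lambda$ is dense in $A$, misses the manifold boundary, and satisfies $\dim L(u)=m$ for all $u\in\Lambda$.*

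*Proof.* By (T1), the manifold is $k$-essential at an interior point exactly when $k=m$, and it is not $k$-essential at a boundary point for any $k$. Apply Theorem 4.3(iii). ∎

The examples below illustrate the criteria and the role of their hypotheses. In all of them $a=0$, the norm is Hilbertian, and (H) holds.

**Example 4.1.** In $\mathbb R^2$ let $A_1=\{(s,t):t\ge0\}$ and $A_2=\{(s,t):t\le s^k\}$, with $k=2$ or $k=3$. In both cases $\gamma=1$, $L(0)=\mathbb R\times\{0\}$, and $\Lambda=\operatorname{int}A\cup\{0\}$ is dense in $A$. The neighborhoods $A\cap\{|s|<\sigma\}$ project properly to the $s$-axis, with segments as fibers.

For $k=2$ the image is $(-\sigma,\sigma)$. As in Step 3 of the proof of Theorem 3.2, $A$ is 1-essential at $0$, although it is not a manifold there. Hence $\eta=1$. For $k=3$ the image is $[0,\sigma)$, so $A$ is not 1-essential at $0$ and $\eta=+\infty$. The tests fail only at the origin, so not even one point of $\Lambda$ can be exempted in general.

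**Example 4.2.** The CHIP need not propagate when $\gamma=+\infty$. In $\mathbb R^3$ take the three sets

$$\{x_3\ge0\},\qquad\{x_2\ge0\},\qquad\{x_2\le x_1(x_1^2+x_3^2)\}.$$

The active gradients are linearly independent at every point of $A\setminus\{0\}$, so the CHIP holds there. Also $L(0)=\{h:h_2=0,\ h_3\ge0\}$ is not a subspace, and $\Lambda=\operatorname{int}A$ is dense in $A$. But $A\subset\{x_1\ge0\}$, so $(-1,0,0)\in L(0)\setminus T(A,0)$.

**Example 4.3.** Let $S\subset C$ be closed convex subsets of a Hilbert space $Y$, with $0\in S$. In $Y\times\mathbb R$ consider the closed convex sets

$$A_1=C\times\{0\},\qquad A_2=\{(y,t):t\ge d(y,S)^2\}.$$

Then $A=S\times\{0\}$. At $u=(y,0)\in A$ one has $K(u)=N_c(A_1,u)$ and $L(u)=T(C,y)\times\{0\}$, so $\gamma\le1$. Testing (1.1) on $(C\setminus S)\times\{0\}$ shows that $\eta=+\infty$ whenever $0\in\operatorname{cl}(C\setminus S)$.

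(a) Let $Y=\mathbb R$, $C=[0,\infty)$ and $S=\{0\}$. Then $\Lambda=\emptyset$ and $\eta=+\infty$. So the density of $\Lambda$ cannot be omitted.

(b) Let $C$ be the positive cone of $\ell_2$ and $S=\{y\in C:\sum_jy_j\le1\}$. Then $\Lambda$ corresponds to the points of $S$ with all coordinates positive, and these are dense in $S$. At such a point $T(S,y)$ contains all $e_i-e_j$, so it equals $\ell_2$. Thus the CHIP and the strong CHIP hold on $\Lambda$. Yet $\eta=+\infty$, because $\frac2N(e_1+\dots+e_N)\in C\setminus S$ tends to $0$. So the $F_\sigma$-set in Theorem 4.2 cannot be replaced by $\Lambda$ itself, and the dimension assumption cannot be dropped from Theorem 4.3.

(c) Let $S=C$ be the positive cone of $\ell_2(J)$ with $J$ uncountable. Then $A=A_1$, so $\eta\le1$. Every point has a zero coordinate, so $\Lambda=\emptyset$. Thus Theorem 4.2 fails without its separability assumption.

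*Remark.* Hypothesis (H) is exactly the hypothesis on the sets in [18, Theorem 4.3]. Its regularity part is used in (2.6) and in Lemma 3.1. We make no claim for sets that are only subsmooth at $a$, which is the setting of [18, Theorem 4.2].
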